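# Permutation L-tests for high dimensional independence can outperform the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-test of Zhao and Ma (2026) rejects mutual independence when the sum of the $k$ largest squared sample correlations is large. Its critical value may come from permutations or from the null distribution. We show that these give different tests in high dimensions. Taking $k$ to be a fixed proportion of all pairs, we derive the null law, the permutation law and the power against block alternatives, with no relation between the sample size $n$ and the dimension $p$. For symmetric light-tailed data with nonzero excess kurtosis there are three transitions. The normal-theory critical value fails at $p\asymp n$. The size-corrected test loses all power against fixed alternatives at $p\asymp n^2$. At $p\asymp n^3$ the permutation distribution stops approximating the null distribution. This last failure helps: the permutation test keeps the power it has for normal data, and detects signals that an oracle knowing the true marginals misses. Every non-normal law with a density and all moments has such transitions, at exponents determined by its cumulants.

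## 1 Introduction

Whether the coordinates of a random vector are independent is an old question of multivariate analysis. It is now often asked of data with far more variables than observations. In gene expression studies, for example, $n$ may be a few dozen, $p$ is in the tens of thousands, and the data are seldom normal. A test for such data needs a critical value that remains useful when $p$ is a power of $n$.

Tests built from sample correlations are of three main kinds. *Sum-type* tests add up powers of the correlations or covariances (Schott, 2005; Gao et al., 2017; Li and Xiong, 2023). Leung and Shao (2019) found the power of Schott's test for normal data. *Max-type* tests use the largest correlation (Jiang, 2004; Cai and Jiang, 2011). *Adaptive* tests combine the two (Feng et al., 2022).

Zhao and Ma (2026) connected these through the sum $T_k$ of the $k$ largest squared correlations. For normal data and $k$ proportional to the number of pairs, they proved asymptotic normality whenever $\min(n,p)\to\infty$. In practice they recommend permuting each column, in order to approximate the null distribution. Their power study instead takes critical values computed under the null. We ask whether these calibrations give the same test.

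Classical theory suggests that they do. A permutation test is usually asymptotically equivalent to the test that uses the true null quantile (Hoeffding, 1952; Janssen and Pauls, 2003). The effect of skewness and kurtosis on one correlation goes back to Pitman (1937) and Gayen (1951). Fan, Hall and Yao (2007) study how calibration errors accumulate over many $t$-statistics. The closest recent results are phase transitions of Schott's statistic, which are caused by heavy tails (Chen, Pan and Wang, 2026; Heiny, Hu and Seo, 2026). Jiang and Pham (2025) study the empirical distribution of inner products of uniform points, which corresponds to normal data. Zhao, Wang and Feng (2026) use ranks, whose marginals are not random. None of these works compares the permutation and null laws of $T_k$.

We show that the two laws separate even for bounded data. First, the null variance of $T_k$ has an extra term, which is generically of order $p^3/n^3$ and comes from the sample skewness and kurtosis of the columns. Second, permutation removes this term exactly, so the permutation distribution is consistent only below a sharp threshold. Third, above that threshold the permutation test is more powerful than the test with the exact critical value. Fourth, size correction can give zero power against fixed alternatives at a lower dimension still.

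Section 2 states the results and Section 3 evaluates the constants. Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Calibration of L-tests

We observe the independent component model
$$\mathbf X_l=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf Z_l\in\mathbb R^p,\qquad l=1,\dots,n,$$
where the entries $Z_{li}$ are i.i.d. with mean zero and variance one. Throughout we assume:

**(C)** The law of $Z_{11}$ is fixed, has a density, and has finite moments of all orders.

Let $\hat\rho_{ij}$ be the sample correlations and $p^*=p(p-1)/2$. Fix $\gamma\in(0,1)$ and put $k=\lceil\gamma p^*\rceil$. The statistic $T_k$ is the sum of the $k$ largest values of $n\hat\rho_{ij}^2$, $i<j$. All limits are taken as $\min(n,p)\to\infty$.

We consider
$$\boldsymbol\Sigma=\mathbf I_{p/d}\otimes\mathbf R,\tag{1}$$
where $d$ is fixed and $\mathbf R=(\rho_{ij})$ is a $d\times d$ correlation matrix that may depend on $n$. The null hypothesis $H_0$ is $\mathbf R=\mathbf I_d$, and for results under $H_0$ one may take $d=1$. We compare three tests of level $\alpha\in(0,1)$.

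- The **permutation test** permutes each column independently, $B\to\infty$ times. It rejects if $(1+\#\{b:T^*_{kb}\ge T_k\})/(B+1)\le\alpha$.
- The **size-corrected test** uses the exact upper $\alpha$-quantile of $T_k$ under $\boldsymbol\Sigma=\mathbf I_p$, with the true law of $Z_{11}$.
- The **oracle test** uses the exact upper $\alpha$-quantile under the product of the true marginals of $\mathbf X_1$. No valid test that rejects when $T_k$ exceeds a nonrandom threshold is more powerful.

Let $G\sim N(0,1)$ have density $\phi$, distribution function $\Phi$ and upper $\alpha$-quantile $z_\alpha$. Let $H_j$ be the monic Hermite polynomials. Define $t_\gamma>0$ by $\mathrm P(|G|>t_\gamma)=\gamma$, and put
$$f(z)=(z^2-t_\gamma^2)_+,\qquad \sigma_\gamma^2=\operatorname{var}f(G),\qquad c_j=\mathrm E\{f(G)H_j(G)\}.$$
Integration by parts gives $c_j=4\phi(t_\gamma)\{t_\gamma H_{j-2}(t_\gamma)+H_{j-3}(t_\gamma)\}$ for even $j\ge4$. In particular, $c_4=4t_\gamma^3\phi(t_\gamma)>0$ and $c_6=(t_\gamma^2-5)c_4$.

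For normal data, Theorem 3 of Zhao and Ma (2026) states that $(T_k-\mu_{\gamma,n,p})/\sqrt{p^*}\to N(0,\sigma_\gamma^2)$ under $H_0$. Their centering is $\mu_{\gamma,n,p}=p^*\min_{v\ge0}\{\gamma v+\mathrm E(n\hat\rho_{12}^2-v)_+\}$, computed for independent normal columns.

### 2.1 Null distribution

Suppose $Z_{11}$ is not normal, and let $\kappa_j$ be its cumulants. For an integer $q\ge2$, put $\kappa_e=\kappa_{2q}$. Put $\kappa_o=\kappa_{q+1}$ if $q$ is even and $\kappa_o=0$ if $q$ is odd. From now on, $q$ is the smallest integer with $(\kappa_e,\kappa_o)\ne(0,0)$. It is finite because the normal law is determined by its moments, and $q=2$ unless skewness and excess kurtosis both vanish.

The influence function of the $j$th standardized sample Hermite moment is
$$J_j(x)=H_j(x)-\mathrm EH_j(Z_{11})-x\,\mathrm EH_j'(Z_{11})-\tfrac12(x^2-1)\,\mathrm E\{Z_{11}H_j'(Z_{11})\}.$$
Define
$$b_\gamma=\frac{\kappa_e^2c_{2q}}{(2q)!}+\frac{\kappa_o^4c_{2q+2}}{2\{(q+1)!\}^2},\qquad \tau_\gamma^2=\operatorname{var}J(Z_{11}),$$
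$$J=\kappa_e\sum_{j=4,6,\dots,2q}\binom{-j/2}{q-j/2}\frac{c_j}{j!}J_j+\kappa_o^3\sum_{j=3,5,\dots,q+1}\binom{-(q+1+j)/2}{(q+1-j)/2}\frac{c_{q+1+j}}{(q+1)!\,j!}J_j.\tag{2}$$
The second sum is absent for odd $q$. For $q=2$,
$$b_\gamma=\frac{\kappa_4^2c_4}{24}+\frac{\kappa_3^4c_6}{72},\qquad J=\frac{\kappa_4c_4}{24}J_4+\frac{\kappa_3^3c_6}{36}J_3 .$$
Since $J_j$ is a monic polynomial of degree $j$, we have $\tau_\gamma>0$ as soon as one coefficient in (2) is nonzero. This holds for every $\gamma$ if $\kappa_e\ne0$, because $c_4>0$. Otherwise it holds whenever $c_{2q+2}\neq0$, that is, for all but finitely many $\gamma$.

**Theorem 1.** *Suppose $Z_{11}$ is not normal and $\tau_\gamma>0$. Under $H_0$,*
$$\frac{T_k-m_{n,p}}{\sqrt{p^*}\,s_{n,p}}\xrightarrow{d}N(0,1),\qquad s_{n,p}^2=\sigma_\gamma^2+2\tau_\gamma^2\frac{p}{n^{2q-1}},$$
*where*
$$m_{n,p}=\min_{v\ge0}\{kv+p^*\mathrm E(n\hat\rho_{12}^2-v)_+\}=\mu_{\gamma,n,p}+p^*n^{1-q}\{b_\gamma+o(1)\}+O(1).$$

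**Remark 1.** Let $p/n^{q-1}\to\lambda\in[0,\infty]$ and $b_\gamma\ne0$. The test calibrated by the normal-data limit has asymptotic size $\Phi\{\lambda b_\gamma/(\sqrt2\sigma_\gamma)-z_\alpha\}$. It therefore has the nominal size if and only if $p=o(n^{q-1})$.

### 2.2 Permutation distribution

Let $\mathrm P^*$ and $\mathrm E^*$ denote probability and expectation over the column permutations, given the data. Put
$$\ell=\min_{v\ge0}\Big\{kv+\sum_{i<j}\mathrm E^*(n\hat\rho_{ij}^{*2}-v)_+\Big\}.$$
This statistic depends only on the order statistics of the columns.

**Theorem 2.** (i) *Under (1), for any sequence of matrices $\mathbf R$,*
$$\sup_x\Big|\mathrm P^*\Big(\frac{T_k^*-\ell}{\sqrt{p^*}\,\sigma_\gamma}\le x\Big)-\Phi(x)\Big|\xrightarrow{p}0 .$$

(ii) *Under $H_0$, let $D=\sup_x|\mathrm P^*(T_k^*\le x)-\mathrm P(T_k\le x)|$. If $Z_{11}$ is normal, then $D\to0$ in probability. If $Z_{11}$ is not normal and $\tau_\gamma>0$, then $D\to0$ in probability if and only if $p=o(n^{2q-1})$.*

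Thus, under (C), the normal law is the only one for which permutation approximates the null distribution at every dimension and every $\gamma$. The permutation test is valid regardless, because it is a conditional test.

**Remark 2.** Schott's statistic, which is the case $\gamma=1$, has no such transition. Indeed $\mathrm E^*(n\hat\rho_{ij}^{*2})=n/(n-1)$ for all data, so $\ell$ is constant. It is the truncation to the $k$ largest terms that makes $T_k$ sensitive to the shapes of the columns.

### 2.3 Power

Write $\pi_P$, $\pi_S$ and $\pi_O$ for the powers of the permutation, size-corrected and oracle tests. Put
$$\delta_n=\frac{\sqrt2}{d}\sum_{1\le i<j\le d}\big\{\mathrm Ef(G+\sqrt n\rho_{ij})-\mathrm Ef(G)\big\}.$$
The function $u\mapsto\mathrm Ef(G+u)$ is even, and its second derivative is bounded and at least $2\gamma$. Hence $\delta_n\asymp n\|\mathbf R-\mathbf I_d\|_F^2$.

**Theorem 3.** *Under (1), let $\mathbf R\to\mathbf I_d$. Then*
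$$\pi_P=\Phi(\delta_n/\sigma_\gamma-z_\alpha)+o(1).$$
*If $Z_{11}$ is not normal and $\tau_\gamma>0$, then*
$$\pi_O=\Phi(\delta_n/s_{n,p}-z_\alpha)+o(1).$$

The first formula involves neither $p$ nor the law of $Z_{11}$. The second shows that the oracle needs a signal larger by the factor $s_{n,p}/\sigma_\gamma$. In particular, if
$$1\ll n\|\mathbf R-\mathbf I_d\|_F^2\ll (p/n^{2q-1})^{1/2},$$
then $\pi_P\to1$ while $\pi_O\to\alpha$.

Size correction suffers from a second effect: mixing the components moves the marginals towards normality. Write $\mathbf R^{1/2}=(a_{ij})$ and
$$b_\gamma(\mathbf R)=\frac{\kappa_e^2c_{2q}}{(2q)!}\Big(\frac1d\sum_{i,j}a_{ij}^{2q}\Big)^2+\frac{\kappa_o^4c_{2q+2}}{2\{(q+1)!\}^2}\Big\{\frac1d\sum_i\Big(\sum_ja_{ij}^{q+1}\Big)^2\Big\}^2 .$$
The rows of $\mathbf R^{1/2}$ are unit vectors. If $\mathbf R\ne\mathbf I_d$, one of them has at least two nonzero entries, so both squared averages are less than one. Hence $b_\gamma(\mathbf R)<b_\gamma$ for all small $\gamma$, where $c_{2q}$ and $c_{2q+2}$ are positive. If $\kappa_3=0\ne\kappa_4$, this holds for every $\gamma$.

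**Theorem 4.** *Under (1), let $\mathbf R\ne\mathbf I_d$ be fixed. Then $\pi_P\to1$. Suppose also that $Z_{11}$ is not normal and $b_\gamma(\mathbf R)<b_\gamma$, and put*
$$\lambda^*=\frac{\|\mathbf R-\mathbf I_d\|_F^2}{d\,\{b_\gamma-b_\gamma(\mathbf R)\}} .$$
*Then $\pi_S\to1$ if $\limsup p/n^q<\lambda^*$, and $\pi_S\to0$ if $\liminf p/n^q>\lambda^*$.*

## 3 Numerical illustration

The numbers below evaluate the limiting formulas; they are not simulations. Take $\gamma=1/8$, so that $c_4=1.776$ and $\sigma_\gamma^2=0.680$. Take $d=2$ with off-diagonal entry $\rho\neq0$. For a symmetric law with $\kappa_4\ne0$ we get $\lambda^*=1/\{b_\gamma(1-\rho^2/4)\}$.

| Law of $Z_{11}$ | $\kappa_4$ | $\operatorname{var}J_4(Z_{11})$ | $b_\gamma$ | $\lambda^*$ at $\rho=1$ | $2\tau_\gamma^2/\sigma_\gamma^2$ |
|---|---|---|---|---|---|
| Uniform | $-1.2$ | 1.317 | 0.107 | 12.5 | 0.031 |
| Logistic | 1.2 | 294.9 | 0.107 | 12.5 | 6.8 |
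| Laplace | 3 | 1188 | 0.666 | 2.00 | 172 |

Consider Laplace data and $\alpha=0.05$. At $p=n$ the normal-theory test has limiting size 0.14. At $p\ge2.1n^2$ the size-corrected test has limiting power zero for every fixed $\rho\ne0$, even when each variable is an exact duplicate of another. At $p=n^3/20$, a local alternative that gives the permutation test power 0.90 gives the oracle test power 0.24.

## 4 Conclusion

For L-tests, permutation does more than estimate an unknown null distribution. It conditions on the column shapes, whose fluctuations dominate $T_k$ once $p\gg n^{2q-1}$. A size-corrected power study can therefore badly understate the power of the permutation test.

Our results cover proportional $k$, continuous data with all moments, and the block alternatives (1). They do not cover fixed $k$, lattice data, polynomial tails or general $\boldsymbol\Sigma$.

## 5 Appendix

We may take $\boldsymbol\mu=0$. Constants $c,C>0$ may change from line to line, and $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$. For $x\in\mathbb R^n$ put
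$$\mathbf Px=x-\bar x\mathbf 1,\qquad \hat\sigma^2(x)=\|\mathbf Px\|^2/n,\qquad s(x)=\mathbf Px/\|\mathbf Px\|.$$
Write $z_{ij}=\sqrt n\hat\rho_{ij}=\sqrt n\,s(X_{\cdot i})^\top s(X_{\cdot j})$.

### 5.1 Technical tools

Let $\mathcal F$ be the set of laws of $\sum_{j\le d}a_jZ_{1j}$ with $\sum_ja_j^2=1$. Their moments of each order are uniformly bounded. Uniformly over $F\in\mathcal F$, the characteristic function $\varphi_F$ and an i.i.d. sample $x$ from $F$ satisfy
$$|\varphi_F(t)|^2\le1-c\min(t^2,1),\qquad \mathrm P\{\hat\sigma^2(x)\notin[1/2,2]\}=O(n^{-\infty}).\tag{3}$$
The first bound holds because $Z_{11}$ has a density and some $|a_j|\ge d^{-1/2}$. The second follows from Rosenthal's inequality. The quantities $\sqrt n s_l(x)$ and $\sqrt n(\hat\rho_{ij}-\rho_{ij})$ are at most $2\sqrt n$ in absolute value, so the second bound shows that all their moments are bounded.

A *block model* consists of $p/d$ i.i.d. blocks of $d$ columns. Each block has i.i.d. rows with marginals $F_1,\dots,F_d\in\mathcal F$. The model is *near-null* if the law of one row of a block converges to that of $(Z_{11},\dots,Z_{1d})$. Let $\mathrm P_\perp$ denote the model with the same marginals and independent columns. Model (1) and its version $\mathrm P_\perp$ are block models, and both are near-null if $\mathbf R\to\mathbf I_d$. A pair $(i,j)$ is a *cross pair* if its columns lie in different blocks, and an *inner pair* otherwise.

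We use two published results.

- **Bolthausen (1984).** For unit vectors $s,w\perp\mathbf 1$ and a uniform permutation $\pi$, the Kolmogorov distance from $\sqrt{n-1}\sum_ls_{\pi(l)}w_l$ to $N(0,1)$ is at most $C\sqrt n\sum|s_l|^3\sum|w_l|^3$.
- **Hall (1984, Theorem 1).** Let $W_1,\dots,W_N$ be i.i.d. Let $K_{IJ}=K(W_I,W_J)$, where the symmetric kernel $K$ may depend on $N$ and $\mathrm E(K_{12}\mid W_1)=0$. If $\{\mathrm E(K_{13}K_{14}K_{23}K_{24})+N^{-1}\mathrm EK_{12}^4\}/(\mathrm EK_{12}^2)^2\to0$, then $\sum_{I<J}K_{IJ}$ is asymptotically $N(0,N^2\mathrm EK_{12}^2/2)$.

The first result and a direct calculation give, for every pair and every bounded continuous $\varphi$,
$$\mathrm E^*\varphi(z_{ij}^*)\xrightarrow{p}\mathrm E\varphi(G),\qquad \mathrm E^*z_{ij}^{*2}=n/(n-1).\tag{4}$$

Let $\mathbb H=L^2(dt/(1+t^2))$, and let $e(z)\in\mathbb H$ be the function $t\mapsto\cos(tz)$. The even function $h_v(z)=(v-z^2)_+$ depends continuously on $v\ge0$ in the Sobolev space $H^1(\mathbb R)$. By Fourier inversion, $h_v(z)=\langle e(z),\tilde h_v\rangle$ for a continuous map $v\mapsto\tilde h_v\in\mathbb H$. Write $\tilde h$ for its value at $v=t_\gamma^2$, and put
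$$\mathbf N=\sum_{i<j}e(z_{ij}),\qquad \mathcal T(\mathbf N)=\min_{v\ge0}\{\langle\mathbf N,\tilde h_v\rangle-(p^*-k)v\}.$$
The sum of the $k$ largest of nonnegative numbers $y_i$ is $\min_{v\ge0}\{kv+\sum(y_i-v)_+\}$ (see Ogryczak and Tamir, 2003). Since $(z^2-v)_+=z^2-v+h_v(z)$,
$$T_k=\sum_{i<j}z_{ij}^2+\mathcal T(\mathbf N),\qquad \ell=\frac{np^*}{n-1}+\mathcal T(\mathrm E^*\mathbf N^*).$$
We also put $m=np^*/(n-1)+\mathcal T(\mathrm E_\perp\mathbf N)$, which equals $m_{n,p}$ under $H_0$.

**Lemma 1.** *Let $\mathbf N_1,\mathbf N_2$ be sums of $p^*$ terms $e(z)$, or (conditional) expectations of such sums. Suppose $\langle\mathbf N_r,\tilde h_v\rangle/p^*\to\mathrm Eh_v(G)$ in probability for every $v$ and $r=1,2$. Then*
$$\mathcal T(\mathbf N_1)-\mathcal T(\mathbf N_2)=\langle\mathbf N_1-\mathbf N_2,\tilde h\rangle+o_p(1)\|\mathbf N_1-\mathbf N_2\|.$$

*Proof.* The two objective functions are convex. Divided by $p^*$, they converge to $\mathrm Eh_v(G)-(1-\gamma)v$, whose unique minimizer is $t_\gamma^2$. Their minimizers $v_1,v_2$ therefore converge to $t_\gamma^2$ in probability. The left side lies between $\langle\mathbf N_1-\mathbf N_2,\tilde h_{v_1}\rangle$ and $\langle\mathbf N_1-\mathbf N_2,\tilde h_{v_2}\rangle$, and $\tilde h_v$ is continuous in $v$. ∎

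The next lemma is the main estimate. Let $\psi_n=\mathrm Ee(z_{12})$ for independent normal columns. For even $j$, let
$$\mathbf c_j(t)=\mathrm E\{\cos(tG)H_j(G)\}=(-1)^{j/2}t^je^{-t^2/2}.$$
Then $\langle\mathbf c_j,\tilde h\rangle=c_j$ for $j\ge4$, because $f-h_{t_\gamma^2}$ is a quadratic polynomial.

Let $F,F'\in\mathcal F$ have cumulants $\kappa_e,\kappa_o$ and $\kappa_e',\kappa_o'$, defined with the index $q$ of $Z_{11}$. Put
$$\mathbf b_{F,F'}=\frac{\kappa_e\kappa_e'}{(2q)!}\mathbf c_{2q}+\frac{\kappa_o^2\kappa_o'^2}{2\{(q+1)!\}^2}\mathbf c_{2q+2}.$$
Define $\mathbf J_{F,F'}$ by (2), with $\mathbf c_j$ in place of $c_j$, with $\kappa_o^2\kappa_o'$ in place of $\kappa_o^3$, and with $J_j$ computed under $F'$.

**Lemma 2.** *Suppose $Z_{11}$ is not normal. Let $x,y\in\mathbb R^n$ be independent i.i.d. samples from $F,F'\in\mathcal F$, and let $g_F(y)=\mathrm E[e\{\sqrt n\,s(x)^\top s(y)\}\mid y]$. Uniformly in $F,F'$,*
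$$\|\mathrm Eg_F(y)-\psi_n-n^{1-q}\mathbf b_{F,F'}\|=o(n^{1-q}),$$
$$\mathrm E\Big\|g_F(y)-\mathrm Eg_F(y)-n^{-q}\sum_l\mathbf J_{F,F'}(y_l)\Big\|^2=o(n^{1-2q}).$$

*Proof.* Step 1 uses a standard pairing device for permutation statistics (compare van Zwet, 1982). Step 2 is a Lindeberg expansion of higher order (compare Bally, Caramellino and Poly, 2018).

*Step 1. Large frequencies.* Put $D_r=x_{2r-1}-x_{2r}$ and $D_r'=y_{2r-1}-y_{2r}$. Swap each pair $(x_{2r-1},x_{2r})$ independently with probability $1/2$. This preserves $\hat\sigma(x)$ and the law of $x$. Averaging over the swaps and applying Jensen's inequality gives
$$|g_F(y)(t)|^2\le\mathrm E\Big[\prod_{r\le n/2}\cos^2\frac{tD_rD_r'}{2\sqrt n\,\hat\sigma(x)\hat\sigma(y)}\;\Big|\;y\Big].$$
By (3),
$$\mathrm E\cos^2(\theta D_1D_1'/2)=\tfrac12+\tfrac12\mathrm E|\varphi_F(\theta D_1')|^2\le1-c\min(\theta^2,1).$$
Restrict to the event that both sample variances lie in $[1/2,2]$. Substitute $u=t/\{\hat\sigma(x)\hat\sigma(y)\}$ in the integral over $t$, and then take expectations. We obtain
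$$\mathrm E\int_{|t|>\log n}\frac{|g_F(y)(t)|^2}{1+t^2}\,dt\le C\int_{|u|>(\log n)/2}\frac{e^{-c\min(u^2,n)}}{1+u^2}\,du+O(n^{-\infty})=O(n^{-\infty}).$$
The same argument applies to $\psi_n$, and the functions $\mathbf c_j$ are also negligible in this range. It remains to treat $|t|\le\log n$.

*Step 2. Expansion about the normal law.* Fix $w=s(y)$. Put $\xi_l=\sqrt nw_l$ and $\omega_l=|w_l|+n^{-1/2}$. Let $\chi$ be smooth, equal to one on $[1/2,2]$, and supported in $[1/4,4]$. Define the even function
$$\Psi(x)=\cos\{t\,w^\top x/\hat\sigma(x)\}\,\chi\{\hat\sigma^2(x)\}.$$
Then $g_F(y)(t)=\mathrm E_x\Psi(x)+O(n^{-\infty})$. For a standard normal vector $\mathbf G$, rotation invariance gives $\mathrm E\Psi(\mathbf G)=\psi_n(t)+O(n^{-\infty})$.

The first derivatives of $w^\top x$ and $\hat\sigma^2(x)$ are $w_l$ and $2(x_l-\bar x)/n$. The second derivatives of $\hat\sigma^2$ are $O(1/n)$, and its higher derivatives vanish. Hence
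$$|\partial_{l_1}\cdots\partial_{l_r}\Psi(x)|\le C(1+|t|)^r\big(1+|w^\top x|+|\bar x|+\max_i|x_{l_i}|\big)^C\prod_i\omega_{l_i}.\tag{5}$$

Let $\Delta$ be the signed measure $F-N(0,1)$, with even and odd parts $\Delta^e$ and $\Delta^o$. The cumulants of $F$ vanish at even orders from $4$ to $2q-2$ and at odd orders from $3$ to $q$. Hence $\int H_j\,d\Delta$ equals the $j$th cumulant for $3\le j\le2q+1$, and is zero for $j\le2$. Write $\mathcal D^j$ for the functional $\varphi\mapsto\mathrm E\varphi^{(j)}(G)$. The following functionals annihilate all polynomials of degree less than the stated order.

| Functional | Order |
|---|---|
| $\Delta$ | $q+1$ |
| $\Delta^e$ | $2q$ |
| $\Delta^e-\kappa_e\mathcal D^{2q}/(2q)!$ | $2q+2$ |
| $\Delta^o$ | $q+1$ for even $q$, and $q+2$ for odd $q$ |
| $\Delta^o-\kappa_o\mathcal D^{q+1}/(q+1)!$, for even $q$ | $q+3$ |

Apply such functionals, or the $\mathcal D^j$ themselves, of orders $j_1,\dots,j_r$ to distinct coordinates $l_1,\dots,l_r$ of $\Psi$. Integrate each remaining coordinate against a mixture of $F$ and $N(0,1)$. Taylor's formula in these $r$ coordinates and (5) bound the result by $C(\log n)^C\prod_i\omega_{l_i}^{j_i}$. The sum over $l_1,\dots,l_r$ is therefore at most
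$$M\,n^{r-(j_1+\dots+j_r)/2},\qquad M=C(\log n)^C\Big\{n^{-1}\sum_l(1+|\xi_l|)^C\Big\}^C.\tag{6}$$
Note that $\mathrm EM^2\le C(\log n)^C$.

Let $I(\theta)$ be the expectation of $\Psi$ when the coordinates are i.i.d. with law $N(0,1)+\theta\Delta$, for $0\le\theta\le1$. Its $r$th derivative is the sum of the terms in which $\Delta$ acts on $r$ distinct coordinates. By (6), $|I^{(4)}(\theta)|\le Mn^{2-2q}\le Mn^{-q}$.

In $I'(0)$, $I''(0)$ and $I'''(0)$, split each $\Delta$ as $\Delta^e+\Delta^o$. Terms with an odd number of factors $\Delta^o$ vanish because $\Psi$ is even. By (6), the terms of types $ee$, $ooe$ and $eee$ are $O(Mn^{-q})$. In the remaining types $e$ and $oo$, the table lets us replace the measures by derivatives at the same cost. Thus
$$g_F(y)(t)=\psi_n(t)+\frac{\kappa_e}{(2q)!}\sum_l\mathrm E\partial_l^{2q}\Psi(\mathbf G)+\frac{\kappa_o^2}{2\{(q+1)!\}^2}\sum_{l\ne l'}\mathrm E\partial_l^{q+1}\partial_{l'}^{q+1}\Psi(\mathbf G)+O(Mn^{-q}).\tag{7}$$

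*Step 3. The normal expectations.* The function $\zeta\mapsto\mathrm E\Psi(\mathbf G+\zeta)$ is invariant under translations along $\mathbf 1$ and under orthogonal maps fixing $\mathbf 1$ and $w$. Its Taylor polynomials at zero are therefore polynomials in $w^\top\zeta$ and $\|\mathbf P\zeta\|^2$, with coefficients that do not depend on $w$.

Let $\zeta$ have entries $\sqrt nu$ and $\sqrt nu'$ at positions $l\ne l'$, and zeros elsewhere. Then
$$w^\top\zeta=u\xi_l+u'\xi_{l'},\qquad \|\mathbf P\zeta\|^2=n(u^2+u'^2)-(u+u')^2.$$
So $n^{(i+j)/2}\mathrm E\partial_l^i\partial_{l'}^j\Psi(\mathbf G)$ is a polynomial in $(\xi_l,\xi_{l'})$ of bounded degree, whose coefficients depend only on $n$ and $t$.

To identify these coefficients, take $|\xi_l|,|\xi_{l'}|\le1$. We have $w^\top\mathbf G\sim N(0,1)$. Also, $\hat\sigma^2(\mathbf G+\zeta)$ differs from $\varsigma=1+u^2+u'^2$ by a quadratic polynomial in $(u,u')$ whose coefficients are $O(n^{-1/2})$ in every $L^r$. Hence, up to $O\{n^{-1/2}(\log n)^C\}$, the derivatives at $u=u'=0$ are those of
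$$\mathrm E\cos\frac{t(G+u\xi_l+u'\xi_{l'})}{\sqrt\varsigma}=\sum_{i+j\text{ even}}\mathbf c_{i+j}(t)\frac{u^iu'^j}{i!\,j!}\varsigma^{-(i+j)/2}H_i(\xi_l)H_j(\xi_{l'}).$$
This identity follows from the generating function of the $H_j$. Polynomials of bounded degree that are close on a square have close coefficients.

Adding the terms $l=l'$ to the polynomial sum in (7) costs $O(Mn^{-q})$. With $\hat\eta_j=n^{-1}\sum_lH_j(\xi_l)$, we conclude that
$$g_F(y)(t)=\psi_n(t)+n^{1-q}Q_{n,t}(\hat\eta)+O(Mn^{-q}).\tag{8}$$
Here $Q_{n,t}$ is a nonrandom polynomial of degree at most two. Its coefficients are within $O\{n^{-1/2}(\log n)^C\}$ of those of
$$Q_t(\hat\eta)=\kappa_e\sum_{j\le2q,\ \text{even}}\binom{-j/2}{q-j/2}\frac{\mathbf c_j(t)}{j!}\hat\eta_j+\frac{\kappa_o^2}{2}\sum_{i,j\le q+1,\ \text{odd}}\nu_{ij}\frac{\mathbf c_{i+j}(t)}{i!\,j!}\hat\eta_i\hat\eta_j,$$
where $\nu_{ij}$ is the coefficient of $u^{q+1-i}u'^{\,q+1-j}$ in $\varsigma^{-(i+j)/2}$.

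*Step 4. Linearization.* We have $\hat\eta_1=\hat\eta_2=0$ identically. For $j\ge3$, let $\eta_j=\int H_j\,dF'$. Taylor's formula and (3) give
$$\hat\eta_j=\eta_j+n^{-1}\sum_lJ_j(y_l)+O(n^{-1})$$
in every $L^r$. Among the indices $j\geq1$ occurring in $Q_t$, only $\eta_{2q}=\kappa_e'$ and, for even $q$, $\eta_{q+1}=\kappa_o'$ can be nonzero. The term $j=0$ has coefficient $\binom0q=0$. Hence
$$Q_t(\eta)=\mathbf b_{F,F'}(t),\qquad \sum_{j\ge3}\partial_jQ_t(\eta)J_j=\mathbf J_{F,F'}(t).$$
Taking means in (8) proves the first claim. Subtracting the means proves the second, with an $L^2$ error of order $n^{-q}(\log n)^C$. ∎

A *column copy* of the data permutes each column independently. A *block copy* permutes the rows of each block, independently across blocks. For either kind of copy, put
$$U^*=(p^*)^{-1/2}\sum_{\text{cross pairs}}\{f(z_{ij}^*)-\mathrm E^*f(z_{ij}^*)\}.$$
The conditional means are the same for the two kinds.

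**Lemma 3.** *For column copies in any block model, and for block copies in a near-null model, the conditional law of $U^*$ given the data converges weakly in probability to $N(0,\sigma_\gamma^2)$.*

*Proof.* Take two conditionally independent copies $b=1,2$. Consider the finitely many variables $z_{ij}^b$ for cross pairs among four blocks. Each equals $n^{-1/2}\sum_lX^b_{li}X^b_{lj}+o_p(1)$.

Condition on the permutations. Each summand depends on only boundedly many others, so joint cumulants of order $r\ge3$ of the normalized sums are $O(n^{1-r/2})$. The sums have mean zero and variance one.

Two summands are correlated only if they use the same rows of the same two blocks, and then their covariance is $\rho_{ii'}\rho_{jj'}$. For two different sums from one block copy, $\rho_{ii'}\rho_{jj'}\to0$. In every other case, the number of matching summands is zero or is the number of fixed points of a uniform permutation, which has mean one. So the $z_{ij}^b$ converge jointly to independent standard normal variables. Their moments converge too, since they are bounded.

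Let $W_I$ consist of block $I$ and its permutations. For $(\lambda_1,\lambda_2)\ne0$, put
$$K_{IJ}=\sum_{b=1}^2\lambda_b\sum_{i\in I,\,j\in J}\{f(z_{ij}^b)-\mathrm E^*f(z_{ij}^b)\}.$$
Averaging over the permutations of block $J$ shows that this kernel is degenerate. By the joint convergence and (4),
$$\mathrm EK_{12}^2\to(\lambda_1^2+\lambda_2^2)d^2\sigma_\gamma^2,\qquad \mathrm EK_{12}^4=O(1),\qquad \mathrm E(K_{13}K_{14}K_{23}K_{24})\to0.$$
Hall's theorem with $N=p/d$ shows that the two copies of $U^*$ converge to independent $N(0,\sigma_\gamma^2)$ variables. The conditional distribution function at $x$ thus has mean tending to $\Phi(x/\sigma_\gamma)$ and variance tending to zero, as in Hoeffding (1952). ∎

Let $U$ be the analogue of $U^*$ for the observed data, and put
$$W=\sum_{\text{inner pairs}}\{f(z_{ij})-\mathrm E^*f(z_{ij}^*)\},\qquad \epsilon_n=(p/n^{2q-1})^{1/2}.$$
For normal data we set $\epsilon_n=0$.

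**Lemma 4.** *In any block model there is a statistic $V$ such that $U,V=O_p(1)$ and*
$$T_k-\ell=\sqrt{p^*}\,U+W+o_p(p),\qquad \ell-m=p\epsilon_nV+o_p\{p(1+\epsilon_n)\}.\tag{9}$$
*In a near-null model, $U$ converges in law to $N(0,\sigma_\gamma^2)$. If $Z_{11}$ is also not normal, then $(U,V)$ converges to $N(0,\sigma_\gamma^2)\otimes N(0,\tau_\gamma^2)$. In any block model with non-normal $Z_{11}$,*
$$m=\mu_{\gamma,n,p}+p^*n^{1-q}\Big\{d^{-2}\sum_{i,j\le d}\langle\mathbf b_{F_i,F_j},\tilde h\rangle+o(1)\Big\}+O(1).\tag{10}$$

*Proof.* By (4), $\mathrm E^*\mathbf N^*$ satisfies the hypothesis of Lemma 1. So do $\mathrm E_\perp\mathbf N$ and $p^*\psi_n$.

*Step 1.* The rows of each block are exchangeable. Hence the cross-pair part of $\mathbf N-\mathrm E^*\mathbf N^*$ is a degenerate U-statistic of the blocks with a bounded kernel. There are $O(p)$ inner pairs, so $\|\mathbf N-\mathrm E^*\mathbf N^*\|=O_p(p)$. Lemma 1 gives the first part of (9). The same degeneracy gives $\mathrm EU^2=O(1)$.

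*Step 2.* By (4), each $\mathrm E^*e(z_{ij}^*)$ converges in $L^2$ to the constant element $\mathrm Ee(G)$. The inner pairs therefore contribute $o_p(p)$ to $\mathrm E^*\mathbf N^*-\mathrm E_\perp\mathbf N$. The cross pairs form a centered U-statistic of the blocks, and its degenerate part is $o_p(p)$ for the same reason. Its linear part is
$$(p/d-1)\sum_{i=1}^p\sum_{j=1}^d\{g_{F_j}(X_{\cdot i})-\mathrm Eg_{F_j}(X_{\cdot i})\}.$$
This vanishes for normal data, by rotation invariance. Otherwise, Lemma 2 and the independence of the blocks show that it equals $p\epsilon_n\{\mathbf V+o_p(1)\}$. Here
$$\mathbf V=\frac1{d\sqrt{np}}\sum_{l=1}^n\sum_{i=1}^p\sum_{j=1}^d\mathbf J_{F_j,F_{(i)}}(X_{li}),$$
and $F_{(i)}$ is the marginal of column $i$. Since $\mathrm E\|\mathbf V\|^2=O(1)$, Lemma 1 gives the second part of (9) with $V=\langle\mathbf V,\tilde h\rangle$.

*Step 3.* The variable $V$ is a normalized sum of $np/d$ i.i.d. centered terms with bounded moments. In a near-null model its variance tends to $\tau_\gamma^2$, so Lyapunov's theorem applies. Let $\mathcal M$ be generated by the unordered sets of rows of the blocks. Then $V$ is $\mathcal M$-measurable. Given $\mathcal M$, the data are distributed as a block copy. Lemma 3 therefore gives the limit of $U$ and its asymptotic independence from $V$.

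*Step 4.* By Lemma 2,
$$\mathrm E_\perp\mathbf N-p^*\psi_n=p^*n^{1-q}\Big\{d^{-2}\sum_{i,j\le d}\mathbf b_{F_i,F_j}+o(1)\Big\}.$$
Since $|k-\gamma p^*|\le1$, we have $\mu_{\gamma,n,p}=np^*/(n-1)+\mathcal T(p^*\psi_n)+O(1)$. Lemma 1 now gives (10). ∎

### 5.2 Proof of Theorem 1

Under $H_0$ we may take $d=1$, so that $W=0$. By (9),
$$(T_k-m)/\sqrt{p^*}=U+\sqrt2\,\epsilon_nV+o_p(1+\epsilon_n).\tag{11}$$
Since $\tau_\gamma>0$, we have $s_{n,p}^2=\sigma_\gamma^2+2\tau_\gamma^2\epsilon_n^2\asymp(1+\epsilon_n)^2$. Lemma 4 gives the normal limit along every subsequence on which $\epsilon_n$ converges in $[0,\infty]$, and hence along the whole sequence. The expansion of $m_{n,p}$ is (10). ∎

### 5.3 Proof of Theorem 2

(i) Under $\mathrm P^*$ the $z_{ij}^*$ are pairwise independent. Indeed, if two pairs share a column, condition on the permutation of that column. It follows that $\mathrm E^*\|\mathbf N^*-\mathrm E^*\mathbf N^*\|^2\le Cp^*$. By Lemma 1,
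$$T_k^*-\ell=\sqrt{p^*}\,U^*+W^*+o_p(p),$$
where $W^*$ is the centered sum over inner pairs.

By (4), $z_{ij}^{*2}$ converges in law to $G^2$ and its mean tends to one, so it is uniformly integrable. Thus $W^*$ is a sum of $p/d$ i.i.d., centered, uniformly integrable terms, and $W^*=o_p(p)$. Lemma 3 and Pólya's theorem complete the proof.

(ii) If $\epsilon_n\to0$, then $\ell-m=o_p(p)$ by (9). Part (i) and (11) then give $D\to0$ in probability. This includes the normal case.

Otherwise $s_{n,p}/\sigma_\gamma\ge1+c$ along a subsequence. By Theorem 1 and part (i), $D$ is then within $o_p(1)$ of the Kolmogorov distance between two normal laws with this ratio of standard deviations. That distance is bounded away from zero, whatever the means. ∎

### 5.4 Proof of Theorem 3

For an inner pair, the delta method shows that $z_{ij}-\sqrt n\rho_{ij}$ converges to $N(0,1)$ when $\mathbf R\to\mathbf I_d$. Its moments are bounded. Considering subsequences along which $\sqrt n\rho_{ij}$ converges or diverges, we get
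$$\mathrm Ef(z_{ij})=\mathrm Ef(G+\sqrt n\rho_{ij})+o(1+\delta_n),\qquad \operatorname{var}f(z_{ij})\le C(1+\delta_n)^2.$$
By (4), $\mathrm E^*f(z_{ij}^*)\to\mathrm Ef(G)$ in $L^1$. Summing over the independent blocks gives
$$W=\sqrt{p^*}\{\delta_n+o_p(1+\delta_n)\}.\tag{12}$$

Since $B\to\infty$, Theorem 2(i) shows that the permutation $p$-value is
$$1-\Phi\{(T_k-\ell)/(\sqrt{p^*}\sigma_\gamma)\}+o_p(1).$$
The first part of (9), together with (12), gives the formula for $\pi_P$.

Under $\mathrm P_\perp$ the model is near-null and has the same $m$, and (12) holds with $\delta_n=0$. The argument for Theorem 1 shows that the oracle critical value is $m+\sqrt{p^*}s_{n,p}\{z_\alpha+o(1)\}$. Under the alternative, (9) and (12) give
$$\frac{T_k-m}{\sqrt{p^*}\,s_{n,p}}=\frac{U+\sqrt2\,\epsilon_nV}{s_{n,p}}+\frac{\delta_n}{s_{n,p}}+o_p\Big(1+\frac{\delta_n}{s_{n,p}}\Big).$$
The first term converges to $N(0,1)$, which gives the formula for $\pi_O$. ∎

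### 5.5 Proof of Theorem 4

For fixed $\mathbf R$ and an inner pair, $f(z_{ij})/n\to\rho_{ij}^2$ in $L^1$. Hence (9) gives
$$T_k-\ell=\frac{pn}{2d}\|\mathbf R-\mathbf I_d\|_F^2+o_p(pn).$$
With Theorem 2(i), this proves that $\pi_P\to1$.

The $r$th cumulant of $F_i$ is $\kappa_r\sum_ja_{ij}^r$, so the average in (10) is $b_\gamma(\mathbf R)$. Applying Lemma 4 under $H_0$ shows that the size-corrected critical value is
$$c_S=\mu_{\gamma,n,p}+p^*n^{1-q}\{b_\gamma+o(1)\}+O\{p(1+\epsilon_n)\}.$$
Now $p=o(pn)$ and $p\epsilon_n=o(p^2n^{1-q})$. Under the alternative, therefore,
$$T_k-c_S=\frac{pn}{2}\left[\frac{\|\mathbf R-\mathbf I_d\|_F^2}{d}-\frac p{n^q}\{b_\gamma-b_\gamma(\mathbf R)\}+o_p\Big(1+\frac p{n^q}\Big)\right].$$
With probability tending to one, the bracket is positive if $\limsup p/n^q<\lambda^*$ and negative if $\liminf p/n^q>\lambda^*$. ∎
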